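# Near-Lossless Cell State Encodings Without Block Structure: Optimal Code Length and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Barcoded single-cell experiments record the state $X$ of a parent cell together with the state $X'$ of a descendant. The cell2state method embeds $X$ spectrally, and its main theorem shows that a quantized embedding nearly preserves $I(X;X')$ when the transition law takes finitely many well-separated values. We remove this block assumption. For transition kernels of rank $r$ that are linear in $d$ features, we learn from $N$ transitions a code of $\frac{r-1}{2}\log_2(C/\Delta)$ bits that loses $\Delta+\tilde O(\sqrt{rL/(\rho N)})$ nats. Here $C$ is universal, $L\ge d$ bounds the squared norm of the whitened features, and $\rho$ measures how well the descendant features detect the dynamics. The code length is optimal up to the value of $C$. For $L\asymp d$, $\rho\le1/2$ and codes short compared with $d$, the statistical term is optimal up to logarithms. The proof rests on a new covering theorem: every $m$-dimensional affine family of probability distributions has a Kullback–Leibler $\varepsilon$-cover of size $(C/\varepsilon)^{m/2}$.

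## 1 Introduction

Genetic barcodes link a sequenced cell to its descendants days later (Biddy et al., 2018). An experiment therefore yields transition pairs $(X,X')$, and one can ask for a short description $\Omega(X)$ of a cell that retains what $X$ says about its future. We measure the quality of such an encoder by its information loss
$$\mathcal L(\Omega)=I(X;X')-I(\Omega(X);X').$$

The cell2state paper (Anonymous, n.d.), cited below as [C2S], builds $\Omega$ by quantizing a rank-$r$ spectral embedding. Its Theorem 2 assumes that $p(\cdot|x)$ is constant on each of $k$ blocks, whose embeddings are at least $\delta$ apart. It concludes that
$$\mathbb E\,\mathcal L(\hat\Omega)\le 2d\exp\Big(-\frac{3N\delta^2}{800L^2\kappa^2}\Big)\log k,\tag{1}$$
where $\kappa$ is a condition number and $L$ is the ratio written $C/\gamma$ there. This does not cover the latent-state model that motivates the method. In that model a cell is an arbitrary mixture of meta-states, so the embedded cells fill a polytope and have no separation.

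Two questions then arise: how many bits does a continuum of cell states need, and how many transitions are needed to learn those bits? Euclidean quantization does not settle the first. Merging two equally likely states in which a fate has probabilities $0$ and $h$ loses order $h$ nats, rather than $h^2$. A good quantizer must therefore be finer wherever some fate becomes rare, and the learner does not know which fates exist.

Our results are as follows.

- **Covering.** Every family of distributions of linear rank $r$ has a Kullback–Leibler (KL) $\varepsilon$-cover of size $(C/\varepsilon)^{(r-1)/2}$. The bound does not involve alphabet sizes, density ratios or the number of latent states. It extends to signed approximations, such as those produced by spectral methods (Theorem 1).
- **Learning.** The cell2state embedding, followed by a new quantizer, attains this code size with excess loss $\tilde O(\sqrt{rL/(\rho N)})$. No blocks, separation or model for the descendant densities are required (Theorem 2).
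- **Optimality.** We prove lower bounds for both the code size and the statistical term (Theorem 3).

Earlier work is discussed in **Appendix A**.

## 2 Low-Rank Model for Single-Cell Transitions

We observe $N$ independent copies of a pair $(X,X')$ with values in standard Borel spaces. Its marginals are $\pi,\pi'$ and its transition kernel is $p(\cdot|x)$. All three are unknown. As in the proofs of [C2S], each parent contributes one descendant.

We are given parent features $\phi(x)\in\mathbb R^d$ and descendant features $\phi'(y)\in\mathbb R^{d'}$, with $d'\le d$. Both spans contain the constant function, and the second-moment matrices $\Sigma_0,\Sigma_1$ are invertible. Put
$$a=\Sigma_0^{-1/2}\phi,\qquad b=\Sigma_1^{-1/2}\phi',\qquad P=\mathbb E[a(X)b(X')^\top].$$
Then $\|P\|=1$. Logarithms are natural unless marked, and $c,C$ denote positive universal constants.

**Assumption 1.** *For known $r$ and $L$ with $2\le r\le d$, we have $\|a(X)\|^2,\|b(X')\|^2\le L$ almost surely, and*
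$$p(\cdot|x)=\sum_{j=1}^r\Phi_j^*(x)\,\nu_j(\cdot)\qquad\text{for }\pi\text{-almost every }x.$$
*Here the $\Phi_j^*$ are unknown functions in $\mathrm{Span}(\phi)$, and the $\nu_j$ are unknown finite signed measures.*

Necessarily $L\ge d$. Since the $\nu_j$ are arbitrary, we must quantify how much of the dynamics $\phi'$ detects.

**Definition 1.** *Let $T(y)=\mathbb E[a(X)\mid X'=y]$ and $\Sigma_T=\mathbb E[T(X')T(X')^\top]$. The dynamics is $\rho$-visible if $PP^\top\succeq\rho\,\Sigma_T$.*

Equivalently, every function $\mathbb E[f(X)\mid X']$ with $f\in\mathrm{Span}(\phi)$ keeps at least a fraction $\rho$ of its squared norm when projected on $\mathrm{Span}(\phi')$. If these functions lie in that span, then $\rho=1$, however ill-conditioned $P$ is.

The matrix $\Sigma_T\preceq I$ has rank at most $r$, and its range contains that of $P$. So whenever $P$ has rank $r$, we may take
$$\rho=\sigma_r(P)^2=\kappa^{-2}.$$

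The setting of (1) is a special case. There, the conditional expectations of the features lie in $\mathrm{Span}(\phi)$, are constant on $k$ blocks, and span at least $k$ dimensions ([C2S], Appendix C.1). Hence the block indicators lie in $\mathrm{Span}(\phi)$, and our conditions hold with $r=k$, $\phi'=\phi$ and $\rho=\kappa^{-2}$.

## 3 Mapping Gene Expressions To Short Codes

### 3.1 The spectral embedding

Let $n=\lfloor N/2\rfloor$. From the first $n$ pairs, compute the empirical second moments $\hat\Sigma_0,\hat\Sigma_1$ and
$$\hat P=\hat\Sigma_0^{-1/2}\Big(\frac1n\sum_{i\le n}\phi(X_i)\phi'(X_i')^\top\Big)\hat\Sigma_1^{-1/2}.$$
If either second-moment matrix is singular, output a constant encoder. Otherwise let $\hat U$ hold $r$ leading left singular vectors of $\hat P$, and set
$$z(x)=\hat U^\top\hat\Sigma_0^{-1/2}\phi(x)\in\mathbb R^r.$$
This is the cell2state embedding before scaling by the singular values. The constant functions attain the top singular value $1$, so we choose $\hat U$ with $z_1\equiv1$.

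### 3.2 Learning the quantizer

The relative likelihood of any fate is approximately a linear function $\langle z(x),v\rangle$, for an unknown vector $v$. We use the next $n$ parents to find a quantizer that works for the unknown collection of these vectors:

1. Maintain a probability distribution over candidate vectors $v$.
2. Build a quantizer for this distribution using Theorem 1.
3. On seeing a new parent, increase the weight of vectors that were quantized poorly. Decrease the weight of vectors that predicted a negative likelihood.

The output is the quantizer of a uniformly random round. **Algorithm 1** in Appendix B gives the details.

### 3.3 Information-Theoretical Analysis

For $p\ge0$ and $t>0$, let $\beta(p,t)=p\log(p/t)-p+t$. Write $q_+$ and $q_-$ for the positive and negative parts of $q$.

**Theorem 1 (Covering).** *Let $(\mathcal Y,w)$ be a probability space and let $\Theta\subset\mathbb R^m$ be compact and convex, with $m\ge1$. Let $\theta\mapsto q_\theta$ be an affine family of measurable functions with $|q_\theta|\le R$ and $\int q_\theta\,dw=1$ for $\theta\in\Theta$. Fix $\varepsilon\in(0,1]$ and put $\lambda=\log(8R/\varepsilon)$. There are at most $(C/\varepsilon)^{m/2}$ functions $f_j:\mathcal Y\to[\varepsilon,2R]$ such that, for every $\theta\in\Theta$,*
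$$\min_j\int\beta\big((q_\theta)_+,f_j\big)\,dw\le8\varepsilon+16\lambda^2\int(q_\theta)_-\,dw.\tag{2}$$
*In particular, if a set $\mathcal F$ of probability measures spans a space of dimension $r\ge2$, there are at most $(C/\varepsilon)^{(r-1)/2}$ probability measures $Q_j$ with $\sup_{Q\in\mathcal F}\min_j\mathrm{KL}(Q\|Q_j)\le\varepsilon$.*

Our main result achieves this code size from data.

**Theorem 2 (Near-lossless encoding).** *Let Assumption 1 hold with $\rho$-visible dynamics, and let $N\ge rL$. For every $\Delta\in(0,1]$, Algorithm 1 returns an encoder $\hat\Omega$ with at most $(C/\Delta)^{(r-1)/2}$ values such that*
$$\mathbb E\,I(\hat\Omega(X);X')\ \ge\ I(X;X')-\Delta-C\sqrt{\frac{rL}{\rho N}}\,\log^3N.$$
*The expectation is over the sample and the random round. The algorithm does not need to know $\rho$.*

Thus $\tilde O(rL/(\rho\Delta^2))$ transitions suffice for loss $2\Delta$. In particular, $O(r)$ bits and $\tilde O(rL/\rho)$ transitions preserve the information to within one bit.

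This is a gain even in the block model. For $k$ blocks of comparable mass, $\delta^2=O(k)$, so the one-bit guarantee from (1) requires at least order $\kappa^2L^2/k$ transitions. Theorem 2 requires $\tilde O(\kappa^2kL)$, which is linear rather than quadratic in $L\ge d$.

**Theorem 3 (Lower bounds).** *Let $r\ge2$, $d\ge2r$ and $L=4d$.*

*(a) There are features and a $1$-visible law satisfying Assumption 1 for which every encoder with $M$ values has*
$$\mathcal L(\Omega)\ge\frac{M^{-2/(r-1)}}{\pi e}.$$

*(b) Let $0<\rho\le1/2$, $N\ge rd/\rho$ and $\log M\le(d-2)/16$. There are features with the following property. For every randomized procedure that maps $N$ transitions to an encoder with $M$ values, some $\rho$-visible law satisfying Assumption 1 has*
$$\mathbb E\,\mathcal L(\hat\Omega)\ge\frac c{\log N}\sqrt{\frac{rd}{\rho N}}.$$

By (a), loss $\Delta$ requires $(c/\Delta)^{(r-1)/2}$ codewords even when the law is known. Some restriction on $M$ is needed in (b), since a long enough code can retain all the features.

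For completeness, we record that the exponential bound for separated blocks holds without $\kappa$. This observation is elementary.

**Proposition 4.** *With the hypotheses, estimator and quantizer of (1),*
$$\mathbb E\,\mathcal L(\hat\Omega)\le2d\exp\big(-N\delta^2/(64L^2)\big)\log k.$$

## 4 Summary

Low linear rank is enough for cell states to have a short, nearly lossless code. The worst-case length is $\frac{r-1}2\log_2(1/\Delta)+O(r)$ bits, and such a code can be learned on top of the cell2state embedding. The statistical bounds differ by a factor $\log^4N$ in the regime of Theorem 3(b). We do not determine the best rate as $\rho\to1$, and we make no claim that the quantization stage is computationally efficient.

## References

Anonymous. Cell2State: Learning cell state representations from barcoded single-cell gene-expression transitions. Manuscript, n.d.

S. Arya, G. da Fonseca, and D. Mount. Economical convex coverings and applications. arXiv:2303.08349, 2023.

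A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. arXiv:1812.03031, 2018.

B. Biddy et al. Single-cell mapping of lineage and identity in direct reprogramming. *Nature*, 564, 2018.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3, 1975.

F. Dai and A. Prymak. Optimal polynomial meshes exist on any multivariate convex domain. arXiv:2205.14111, 2022.

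R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

L. Feng, G. Lv, X. Li, and Y. Jin. Volume-refined achievability and converse approximations for noisy permutation channels. arXiv:2605.25699, 2026.

S. Fiorini, T. Rothvoß, and H. Tiwary. Extended formulations for polygons. *Discrete Comput. Geom.*, 48, 2012.

Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games Econ. Behav.*, 29, 1999.

A. Kartowsky and I. Tal. Greedy-merge degrading has optimal power-law. arXiv:1701.02119, 2017.

G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

C. Rogers and G. Shephard. The difference body of a convex body. *Arch. Math.*, 8, 1957.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

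Y. Sun, Y. Duan, H. Gong, and M. Wang. Learning low-dimensional state embeddings and metastable clusters from time series data. *NeurIPS*, 2019.

J. Tang and Y. Polyanskiy. Capacity of noisy permutation channels. arXiv:2111.00559, 2021.

J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

Z. Zhu, X. Li, M. Wang, and A. Zhang. Learning Markov models via low-rank optimization. arXiv:1907.00113, 2019.

## A Background and Related Works

**State embeddings.** Sun et al. (2019) analyze the spectral embedding used in [C2S]. They bound its $L^2$ distortion and, under a separation condition, its clustering error. Zhu et al. (2019) obtain KL rates for finite low-rank chains whose transition probabilities are bounded above and below. Neither work bounds the length of an information-preserving code. Our Lemma 5 is a standard perturbation argument in this tradition.

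**Quantization and KL covers.** When the law is known and the predicted variable takes $q$ values, Kartowsky & Tal (2017) obtain the optimal loss $O_q(M^{-2/(q-1)})$. Bhatt et al. (2018) study the fraction of information retained. For a stochastic matrix of rank $r$ with $q$ rows, Tang & Polyanskiy (2021, Proposition 2) bound the KL covering number by $\binom qr$ times that of the simplex on $r$ points. Feng et al. (2026) use this argument with a channel-dependent constant. Theorem 1 removes the dependence on the number of rows, which is infinite in our setting.

Compton et al. (2026) sharpen KL covering bounds for the simplex and for mixtures of a finite dictionary. There the exponent is governed by the dictionary size, that is, the number of latent states. This number is not bounded by any function of the linear rank, even at rank three (Fiorini et al., 2012).

**Convex geometry.** Dai & Prymak (2022) obtain nets of optimal order in a square-root metric on any convex body. That metric is closely related to Hellinger distance, and their constants depend on the dimension. Arya et al. (2023) use polarity to obtain boundary-sensitive coverings with $2^{O(m)}$ constants. Our Lemma 2 combines Milman's ellipsoids with the device of adding a point to its dual point, due to Minty (1962) and Dudley (1974). The main new step is Lemma 4. It localizes to a convex set that nearly maximizes mass divided by the square root of volume, and this removes the logarithmic singularity of KL at the boundary.

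**Online learning.** Algorithm 1 uses the best-response scheme of Freund & Schapire (1999) with the multiplicative update of Cesa-Bianchi et al. (2007). The change-of-measure step in Theorem 3(b) is of the kind used by Russo & Zou (2016).

## B Implementation Details

Set
$$\varepsilon=\max(\Delta/32,1/N),\qquad R=5\sqrt{rL},\qquad\lambda=\log(8R/\varepsilon),\qquad G=32\lambda^2R,$$
$$\Theta=\{z\in\mathbb R^r:z_1=1,\ \|z\|^2\le2L\},\qquad V=\{v\in N^{-1}\mathbb Z^r:\|v\|\le3\sqrt r\}.$$
Let $\mathcal W$ be the set of probability distributions on $V$ with mean $e_1=(1,0,\dots,0)$. It is nonempty, compact and convex. For each $w\in\mathcal W$, the family $q_z(v)=\langle z,v\rangle$, $z\in\Theta$, satisfies the hypotheses of Theorem 1 with $m=r-1$.

Fix a finite $1/N$-net $\Theta^\circ\subset\Theta$, and let $\hat z(x)$ be the point of $\Theta^\circ$ nearest to $z(x)$. All ties and choices are resolved by fixed rules. The second stage sees only finitely many possible inputs, so it is measurable.

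**Algorithm 1.**

1. Compute $\hat z$ from the first $n$ pairs. Let $w_1$ minimize $\mathrm{KL}(w\|\mathrm{Unif}(V))$ over $w\in\mathcal W$.
2. For $t=1,\dots,n$:
   - Apply Theorem 1 to $w_t$ to obtain functions $f^t_j$. For $z\in\Theta^\circ$, let $j_t(z)$ attain the minimum in (2).
   - With $z_t=\hat z(X_{n+t})$, define
   $$g_t(v)=\beta\big(\langle z_t,v\rangle_+,f^t_{j_t(z_t)}(v)\big),\qquad u_t(v)=g_t(v)-16\lambda^2\langle z_t,v\rangle_-.$$
   - Let $\tilde w_t$ be the probability distribution proportional to $w_t(1+u_t/G)$. Let $w_{t+1}$ minimize $\mathrm{KL}(w\|\tilde w_t)$ over $w\in\mathcal W$.
3. Draw $t$ uniformly from $[n]$ and output $\hat\Omega=j_t\circ\hat z$.

Lemma 1 below gives $|u_t|\le G/2$, so the update is well defined.

## C Proof of Theorems

### C.1 Assumptions and standard facts

Under Assumption 1, $\mathbb E[f(X')\mid X]$ is linear in $a(X)$ for every bounded $f$. It therefore equals $\langle a(X),\mathbb E[T(X')f(X')]\rangle$, which gives
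$$p(dy|x)=\langle a(x),T(y)\rangle\,\pi'(dy).\tag{3}$$
The vectors $\mathbb E[T(X')f(X')]=\sum_j\mathbb E[a(X)\Phi_j^*(X)]\,\nu_j(f)$ span at most $r$ dimensions, so $\operatorname{rank}\Sigma_T\le r$. Jensen's inequality gives $\Sigma_T\preceq I$, and then
$$\mathbb E\|T\|^2\le r,\qquad I(X;X')\le\log\mathbb E\|T\|^2\le\log r.\tag{4}$$
The vector $\bar a=\mathbb Ea(X)$ has norm one and satisfies $\langle\bar a,a\rangle\equiv1$. Hence $\langle\bar a,T\rangle=1$ and $\|T\|\ge1$.

Write $|A|$ for volume, $B^\circ$ for the polar body, and $\mathsf N(A,B)$ for the least number of translates of $B$ that cover $A$. We use the following published results. All bodies are convex and lie in $\mathbb R^m$.

- **Milman's ellipsoid** (Pisier, 1989, Chapter 7). Every symmetric body $B$ has a centered ellipsoid $E$ with $\mathsf N(B,E),\mathsf N(E,B),\mathsf N(B^\circ,E^\circ)\le C^m$.
- **Difference bodies** (Rogers & Shephard, 1957). $|A-A|\le4^m|A|$.
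- **Small balls** (Carbery & Wright, 2001). If $f\not\equiv0$ is affine and $U$ is uniform on a body, then $\mathbb P(|f(U)|\le t\,\mathbb E|f(U)|)\le Ct$.
- **KL projection** (Csiszár, 1975). If $w'$ minimizes $\mathrm{KL}(\cdot\|\tilde w)$ over a convex set, with finite value, then $\mathrm{KL}(w\|w')\le\mathrm{KL}(w\|\tilde w)$ for every $w$ in that set.
- **Matrix Bernstein** (Tropp, 2015, Theorem 6.1.1). Let $S$ be a sum of independent centered $d_1\times d_2$ matrices of norm at most $K$, with $\|\mathbb ESS^\top\|,\|\mathbb ES^\top S\|\le v$. Put $D=d_1+d_2$. Then
$$\mathbb P(\|S\|\ge t)\le De^{-t^2/(2v+2Kt/3)},\qquad\mathbb E\|S\|\le\sqrt{2v\log D}+\tfrac13K\log D.$$

### C.2 Lemmas

We begin with scalar inequalities that substitute for a triangle inequality.

**Lemma 1.** *(i) If $0\le p\le t\le f$, then $\beta(p,f)\le2\beta(t,f)+2t$.*

*(ii) Let $0<\varepsilon\le1\le R$ and $\lambda=\log(8R/\varepsilon)$. If $p,p'\in[0,R]$ and $f\in[\varepsilon,2R]$, then*
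$$\beta(p,f)\le\lambda R,\qquad\beta(p,f)\le2\beta(p',f)+2\lambda|p-p'|.$$

*Proof.* The function $\beta(\cdot,f)$ decreases on $[0,f]$ from $f$ to $0$, and $\beta(t,f)\ge(\sqrt f-\sqrt t)^2$. Part (i) follows from $f\le2(\sqrt f-\sqrt t)^2+2t$.

For (ii), we have $\beta(p,f)\le R\log(R/\varepsilon)+2R\le\lambda R$. Next put $\tilde\beta(p)=\beta(\max(p,f/8),f)$. Since $\beta(f/8,f)\ge f/2$, we have $\tilde\beta\le\beta(\cdot,f)\le2\tilde\beta$. Finally, $\tilde\beta$ is $\lambda$-Lipschitz on $[0,R]$. □

Next we count points that are separated in the pairing between a space and its dual.

**Lemma 2.** *Let $D,B\subset\mathbb R^m$ be symmetric convex bodies, $s>0$ and $t\ge1$. Suppose that $\theta_1,\dots,\theta_M$ lie in a translate of $D$, that $\eta_1,\dots,\eta_M$ lie in a translate of $tB^\circ$, and that $\langle\theta_i-\theta_j,\eta_i-\eta_j\rangle>s$ for $i\ne j$. Then*
$$M\le(Ct)^ms^{-m/2}\big(|D+sB|/|B|\big)^{1/2}.$$

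*Proof.* Let $E_1,E_2$ be Milman ellipsoids of $D,B$. At the cost of a factor $C^m$ in $M$, we may assume that the $\theta_i$ lie in one translate of $E_1$ and the $\eta_i$ in one translate of $tE_2^\circ$.

Applying a linear map to the $\theta_i$ and its inverse transpose to the $\eta_i$ preserves the pairing and all volume ratios. So assume that $E_2$ is the unit ball and $E_1=\operatorname{diag}(\sigma)E_2$ with $\sigma_l>0$. Define
$$x_i=\operatorname{diag}(\sigma)^{-1/2}\theta_i+\operatorname{diag}(\sigma)^{1/2}\eta_i.$$
These points lie in a translate of $(1+t)\operatorname{diag}(\sigma)^{1/2}E_2$. The inequality $\|u+v\|^2\ge4\langle u,v\rangle$ gives $\|x_i-x_j\|>2\sqrt s$. The balls of radius $\sqrt s$ around the $x_i$ are thus disjoint, and they lie in a translate of $(2+t)\operatorname{diag}(\sigma+s)^{1/2}E_2$. Their number is at most
$$(2+t)^ms^{-m/2}\prod_l(\sigma_l+s)^{1/2}.$$
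Since $\operatorname{diag}(\sigma+s)E_2\subset E_1+sE_2$,
$$\prod_l(\sigma_l+s)\le\frac{|E_1+sE_2|}{|E_2|}\le\mathsf N(E_1,D)\,\mathsf N(E_2,B)\,\mathsf N(B,E_2)\,\frac{|D+sB|}{|B|}.\qquad\square$$

**Lemma 3.** *Let $\vartheta$ be a random point of a convex body $A$, with $\mathbb P(\vartheta\in A')\le2(|A'|/|A|)^{1/2}$ for every convex $A'\subset A$. Let $f\not\equiv0$ be affine, and let $\bar f$ be the uniform average of $|f|$ on $A$. Then*
$$\mathbb E\big|\log(|f(\vartheta)|/\bar f)\big|\le C.$$

*Proof.* Let $u\ge0$. The convex set $A\cap\{|f|\le e^{-u}\bar f\}$ has relative volume at most $Ce^{-u}$, by the small-ball bound. Each of the convex sets $A\cap\{\pm f\ge e^u\bar f\}$ has relative volume at most $e^{-u}$, by Markov's inequality. So the absolute logarithm exceeds $u$ with probability at most $Ce^{-u/2}$. Integrate over $u$. □

The central step is a cover at a single scale. Write $\operatorname{neg}(\theta)=\int(q_\theta)_-\,dw$, which is convex and continuous in $\theta$.

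**Lemma 4.** *In the setting of Theorem 1, let $s\in[\varepsilon,1]$ and $K=\{\theta\in\Theta:\operatorname{neg}(\theta)\le s/\lambda\}$. There are at most $(C/s)^{m/2}$ functions $f_j:\mathcal Y\to[s,2R]$ such that $\min_j\int\beta((q_\theta)_+,f_j)\,dw\le8s$ for all $\theta\in K$.*

*Proof.* The empty case is trivial, and if $K=\{\theta\}$ we use $\max(q_\theta,s)$. Otherwise we pass to the affine hull of $K$, which can only lower $m$. So assume that $K$ is a convex body. Extend $q$ affinely and write $\dot q_h=q_{\theta+h}-q_\theta$. Note that $R\ge1$ and $\lambda>2$.

*Step 1: a symmetric core.* The average of $|K\cap(2\theta-K)|$ over $\theta\in K$ is $2^{-m}|K|$. Choose $\theta_0\in K$ such that the symmetric body
$$B=(K-\theta_0)\cap(\theta_0-K)$$
has $|B|\ge2^{-m}|K|$. Then $|K+sB|\le2^m|K|\le4^m|B|$.

Put $\mu=1+|q_{\theta_0}|$, so that $1\le\mu\le2R$ and $\int\mu\,dw\le3$. For $h\in B$, both points $\theta_0\pm h$ lie in $K$. Therefore
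$$|\dot q_h|\le\mu+e_h,\qquad e_h:=(q_{\theta_0+h})_-+(q_{\theta_0-h})_-,\qquad\int e_h\,dw\le2s/\lambda.\tag{5}$$
In particular, $\int|\dot q_h|\,dw\le4$.

*Step 2: reduction to packing.* For a function $q$, let $[q]=\min(\max(q,s\mu),2R)$. For $\theta\in K$, define $\eta_\theta\in\mathbb R^m$ by
$$\langle h,\eta_\theta\rangle=\int\dot q_h\log[q_\theta]\,dw.$$
Clipping is monotone and $1$-Lipschitz. Also $(p-f)\log(p/f)=\beta(p,f)+\beta(f,p)$. Hence
$$\langle\theta-\theta',\eta_\theta-\eta_{\theta'}\rangle\ge\int\beta([q_\theta],[q_{\theta'}])\,dw.\tag{6}$$

Let $\theta_1,\dots,\theta_M\in K$ be points for which the left side of (6) exceeds $s$ for every distinct pair. We will show that $M\le(C/s)^{m/2}$.

Granting this, take a maximal such family and set $f_j=[q_{\theta_j}]$. By maximality and (6), each $\theta\in K$ has some $j$ with $\int\beta([q_\theta],f_j)\,dw\le s$. Applying Lemma 1(i) where $q_\theta<s\mu$ gives
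$$\int\beta((q_\theta)_+,f_j)\,dw\le2s+2s\int\mu\,dw\le8s,$$
as required.

*Step 3: localization.* Draw $i$ uniformly from $[M]$ and, independently, $h$ uniformly from $B$. Let $Q$ be the law of $\vartheta=\theta_i+sh$.

The supremum of $Q(A)/|A|^{1/2}$ over convex bodies $A$ is finite, because $Q$ is a probability measure with bounded density. Choose $A$ attaining at least half of this supremum. Comparison with $K+sB$ gives
$$Q(A)\ge\tfrac12\Big(\frac{|A|}{4^m|B|}\Big)^{1/2}.\tag{7}$$
Comparison with the convex subsets of $A$ shows that $\vartheta$, conditioned on $\vartheta\in A$, satisfies the hypothesis of Lemma 3.

*Step 4: the dual points concentrate.* Let $\bar q(y)$ be the uniform average of $|q_\theta(y)|$ over $\theta\in A$. Define $\bar\eta$ by $\langle h',\bar\eta\rangle=\int\dot q_{h'}\log[\bar q]\,dw$.

At each $y$, the value $\log[q]$ is $(s\mu)^{-1}$-Lipschitz in $q$. For positive $q$ it is also $1$-Lipschitz in $\log q$. Passing from $q_{\theta_i}$ to $|q_\vartheta|$ and then to $\bar q$, we get
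$$\mu\,\big|\log[q_{\theta_i}]-\log[\bar q]\big|\le\frac{2(q_{\theta_i})_-}s+|\dot q_h|+\mu\,\Big|\log\frac{|q_\vartheta|}{\bar q}\Big|\qquad\text{on }\{\vartheta\in A\}.$$
Where $\bar q=0$, also $q_\vartheta=0$, and the last term is read as zero. Integrate over $w$ and take the expectation given $\vartheta\in A$. Lemma 3, applied at each $y$, bounds the result by $1+4+3C$.

Let $\|\eta\|_*=\sup_{h'\in B}\langle h',\eta\rangle$, the norm with unit ball $B^\circ$. Any two clipped logarithms differ by at most $\lambda$, so (5) gives
$$\|\eta_{\theta_i}-\bar\eta\|_*\le\int\mu\,\big|\log[q_{\theta_i}]-\log[\bar q]\big|\,dw+2s.$$
Thus $\mathbb E[\|\eta_{\theta_i}-\bar\eta\|_*\mid\vartheta\in A]\le C_0$ for a universal $C_0\ge1$.

*Step 5: counting.* Define
$$J=\{j:\theta_j\in A+sB,\ \|\eta_{\theta_j}-\bar\eta\|_*\le2C_0\},\qquad\alpha=\max_j\frac{|A\cap(\theta_j+sB)|}{|sB|}\in(0,1].$$
Markov's inequality yields
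$$Q(A)/2\le\mathbb P(i\in J,\ \vartheta\in A)\le\alpha\,\#J/M.\tag{8}$$

The symmetric body $W=(A-A)\cap2sB$ contains a translate of each set $A\cap(\theta_j+sB)$, so $|W|\ge\alpha|sB|$. By the usual packing argument, $2sB$ is covered by at most $3^m|2sB|/|W|\le6^m/\alpha$ translates of $W$. Since $W\subset A-A$,
$$|A-A+2sB|\le\frac{6^m}\alpha\,|2(A-A)|\le\frac{48^m}\alpha|A|.$$
Lemma 2, with $D=A-A+sB$, now gives
$$\#J\le C^ms^{-m/2}\Big(\frac{|A|}{\alpha|B|}\Big)^{1/2}.$$
On combining this with (7) and (8), the volumes cancel. We obtain $M\le C^ms^{-m/2}\sqrt\alpha\le C^ms^{-m/2}$. □

The last lemma controls the spectral stage. Let $\xi$ be the operator-norm error of the empirical second moment of the stacked vector $(a(X),b(X'))$ on the first $n$ pairs. This vector has squared norm at most $2L$ and second moment at most $2I$. Since $d\le L\le N$, matrix Bernstein gives
$$\mathbb E\xi\le C\sqrt{L/N}\,\log N.\tag{9}$$

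**Lemma 5.** *If $\xi\le1/2$, then $z(x)\in\Theta$ for $\pi$-almost every $x$. Moreover, there is a function $v(y)\in\mathbb R^r$ with $\mathbb Ev(X')=e_1$, $\|v\|\le\sqrt{3/2}\,\|T\|$ and*
$$\iint\big|\langle a(x),T(y)\rangle-\langle z(x),v(y)\rangle\big|\,d\pi\,d\pi'\le11\,\xi\sqrt{r/\rho}.$$

*Proof.* The construction of $z$ is invariant under invertible linear changes of the features, so take $\phi=a$ and $\phi'=b$. For $l=0,1$ we have $\|\hat\Sigma_l^{-1/2}\|\le\sqrt2$ and $\|\hat\Sigma_l^{-1/2}-I\|\le\xi$. It follows that $\|z\|^2\le2L$ and $\|\hat P-P\|\le5\xi$. Since $P$ has rank at most $r$, Weyl's inequality gives
$$\|(I-\hat U\hat U^\top)P\|\le\sigma_{r+1}(\hat P)+5\xi\le10\xi.$$
Let $\Pi$ be the orthogonal projection onto the range of $F=\hat\Sigma_0^{-1/2}\hat U$. Then
$$\|(I-\Pi)P\|\le\|P-F\hat U^\top P\|\le11\xi.$$

Define $v$ by $Fv=\Pi T$. Then $\|v\|=\|\hat\Sigma_0^{1/2}\Pi T\|\le\sqrt{3/2}\,\|T\|$. Because $z_1\equiv1$, we have $Fe_1=\bar a=\mathbb ET$, and so $\mathbb Ev=e_1$.

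The difference in the statement equals $\langle a(x),(I-\Pi)T(y)\rangle$. By visibility, its mean square under $\pi\otimes\pi'$ is
$$\operatorname{tr}\big((I-\Pi)\Sigma_T\big)\le\rho^{-1}\|(I-\Pi)P\|_F^2\le121\,r\xi^2/\rho.\qquad\square$$

### C.3 Proof of Theorem 1

*Proof.* Apply Lemma 4 at every scale $s_l=4^l\varepsilon\le1$, $l\ge0$, and add the constant function $1$. The total number of functions is at most $1+2(C/\varepsilon)^{m/2}$.

Given $\theta$, suppose first that some scale has $\operatorname{neg}(\theta)\le s_l/\lambda$, and take the smallest such $l$. If $l=0$, the error is at most $8\varepsilon$. If $l\ge1$, it is at most $8s_l\le32\lambda\operatorname{neg}(\theta)\le16\lambda^2\operatorname{neg}(\theta)$.

If there is no such scale, then $\operatorname{neg}(\theta)>1/(4\lambda)$. The constant function then gives
$$\int\beta((q_\theta)_+,1)\,dw\le(1+\operatorname{neg}(\theta))\log R\le5\lambda^2\operatorname{neg}(\theta).$$
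This proves (2).

For the last assertion, choose a basis of the span from $\mathcal F$ and let $w$ be its average. The basis densities with respect to $w$ are bounded by $r$. The coefficient vectors of all probability measures in the span form a compact convex set of dimension $r-1$. So the hypotheses hold for some finite $R$, with $\operatorname{neg}\equiv0$. For a density $q$ and a positive function $f$ of integral $t$,
$$\int\beta(q,f)\,dw=\mathrm{KL}(q\,\|\,f/t)+t-1-\log t\ge\mathrm{KL}(q\,\|\,f/t).$$
Apply (2) with $\varepsilon/8$ in place of $\varepsilon$, and normalize the $f_j$. □

### C.4 Proof of Theorem 2

*Proof.* The bound on the number of values follows from Theorem 1. By (4) and (9), the event $\xi>1/2$ contributes at most $C\sqrt{L/N}\log^2N$ to the expected loss. We now condition on the first $n$ pairs and assume $\xi\le1/2$.

*Step 1: the true dynamics defines an element of $\mathcal W$.* Let $\omega=\|T\|/\mathbb E\|T\|>0$ and $d\nu=\omega\,d\pi'$. By (3) and (4), the density of $p(\cdot|x)$ with respect to $\nu$ is
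$$p_x=\langle a(x),T\rangle/\omega\in[0,\sqrt{rL}].$$
With $v$ from Lemma 5, the vector $v/\omega$ has norm at most $\sqrt{3r/2}$ and $\nu$-mean $e_1$.

Round each coordinate of $v/\omega$ randomly and without bias to an adjacent multiple of $1/N$. Call the result $v^\circ$, and let $\nu$ also include the rounding randomness. Then $v^\circ\in V$, and its law $w^*$ belongs to $\mathcal W$.

The roundings of $z$ and $v/\omega$ change their inner product by at most $(\sqrt{2Lr}+3\sqrt r)/N\le R/N$. Lemma 5 therefore gives
$$\tau:=\mathbb E_X\int\big|p_X-\langle\hat z(X),v^\circ\rangle\big|\,d\nu\le11\xi\sqrt{r/\rho}+R/N.\tag{10}$$
Write $w(g)=\sum_vw(v)g(v)$. Since $p_X\ge0$,
$$\mathbb E\,w^*\big(\langle z_t,\cdot\rangle_-\big)\le\tau.\tag{11}$$

*Step 2: the loss in one round.* For any encoder $\Omega$,
$$\mathcal L(\Omega)=I(X;X'\mid\Omega(X))=\int\mathbb E_X\,\beta\big(p_X,\mathbb E[p_X\mid\Omega(X)]\big)\,d\nu.$$
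The mean of a nonnegative random variable $p$ minimizes $f\mapsto\mathbb E\beta(p,f)$. For $\Omega_t=j_t\circ\hat z$, we may therefore replace the conditional mean by $f^t_{\Omega_t(X)}(v^\circ)$ and obtain an upper bound.

Now apply Lemma 1(ii) with $p=p_X$ and $p'=\langle\hat z(X),v^\circ\rangle_+$, using $|p-q_+|\le|p-q|$ for $p\ge0$. The parent $X_{n+t}$ is independent of the quantizer of round $t$. Hence
$$\mathbb E\,\mathcal L(\Omega_t)\le2\,\mathbb E\,w^*(g_t)+2\lambda\tau.\tag{12}$$

*Step 3: summing over rounds.* Inequality (2) says that $w_t(u_t)\le8\varepsilon$, whatever the value of $z_t$. By the projection inequality,
$$\mathrm{KL}(w^*\|w_{t+1})\le\mathrm{KL}(w^*\|\tilde w_t)\le\mathrm{KL}(w^*\|w_t)-w^*\big(\log(1+u_t/G)\big)+8\varepsilon/G.$$
Likewise $\mathrm{KL}(w^*\|w_1)\le\log\#V$. For $|x|\le1/2$ we have $\log(1+x)\ge x-|x|/2$, and so
$$G\log(1+u_t/G)\ge\tfrac12g_t-24\lambda^2\langle z_t,\cdot\rangle_-.$$
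Summing over $t$ and using (11), we get
$$\frac1n\sum_t\mathbb E\,w^*(g_t)\le16\varepsilon+48\lambda^2\tau+\frac{2G\log\#V}n.$$
Together with (12), this bounds the conditional expected loss by
$$32\varepsilon+C\lambda^2\Big(\tau+\frac{R\log\#V}N\Big).$$

Finally, $32\varepsilon\le\Delta+32/N$, $\lambda\le C\log N$ and $\log\#V\le Cr\log N$. Since $r\le L$ and $rL\le N$, we also have $Rr/N\le5rL/N\le5\sqrt{rL/N}$. Averaging over the first $n$ pairs, and using (9), (10) and $\rho\le1$, completes the proof. □

### C.5 Proof of Theorem 3

Throughout this subsection, $k=r-1$.

*Proof of (a).* Let $X$ be uniform on $[0,1]^{d-1}$, with $\phi(x)=(1,x)$. Let $X'=(J,H)$, where $J$ is uniform on $[k]$ and independent of $X$, and $H$ is Bernoulli with parameter $X_J$. Let $\phi'$ consist of the indicators of the $2k$ equally likely outcomes.

The rank is $r$ and the visibility is $1$. Also $\|a\|^2\le3d$ and $\|b\|^2=2k\le d$.

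The differential entropy of $X_{1:k}$ given $\Omega$ is at least $-\log M$. Pinsker's inequality and the Gaussian maximum-entropy bound give
$$\mathcal L(\Omega)\ge\frac2k\,\mathbb E\big\|X_{1:k}-\mathbb E[X_{1:k}\mid\Omega]\big\|^2\ge\frac{M^{-2/k}}{\pi e}.\qquad\square$$

*Proof of (b).* We construct a fate that is rare in half of the population and that the features detect only through noise. In this proof, put
$$n=d-2,\qquad t=\frac1{16}\sqrt{\frac{nk}{\rho N}}\le\frac1{16},\qquad\zeta=\frac1{64Nn},\qquad B^2=2\log(2k/\zeta).$$

*Step 1: the family.* Draw $\alpha_1,\dots,\alpha_k$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Split $[0,1]$ into $2K$ equal intervals, where $K$ will be large. Let $A_1$ be the union of a uniformly random half of them, and let $A_0$ be its complement. These choices determine the following law.

The parent is $X=(W,\sigma)$. Here $W$ is a fair bit, and $\sigma$ is independently uniform on
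$$\{\sigma\in\{\pm1\}^n:\max_j|\langle\alpha_j,\sigma\rangle|\le B\}.$$
By Hoeffding's inequality, this set omits at most a fraction $\zeta$ of the cube. Put
$$Z_j(X)=(1-W)(1-t)+Wt\big(1+\langle\alpha_j,\sigma\rangle/B\big)\in[0,1].$$
Draw $J$ uniformly from $[k]$, and then $H\sim\mathrm{Bernoulli}(Z_J(X))$. Given $H$, independently draw a bit $S$ that equals $H$ with probability $(1+\sqrt\rho)/2$, and a point $U$ uniform on $A_H$. The descendant is $X'=(J,S,U)$.

The features are $\phi=(1-W,W,W\sigma)$ and the $2k$ indicators of $(J,S)$.

*Step 2: the assumptions hold.* The kernel is linear in $1,Z_1,\dots,Z_k\in\mathrm{Span}(\phi)$, so its rank is at most $r$. We have $\|\phi\|^2\le d$ and $\Sigma_0\succeq(1/2-\zeta d)I\succeq I/4$, which gives $\|a\|^2\le4d$. By symmetry, $\mathbb EZ_j=1/2$. So $H$ and $S$ are fair given $J$, and $\|b\|^2=2k$.

The point $U$ determines $H$. Hence every function $\mathbb E[f(X)\mid X']$ has the form $x_J+y_J(2H-1)$. Its projection on $\mathrm{Span}(\phi')$ is $x_J+\sqrt\rho\,y_J(2S-1)$. The law is therefore $\rho$-visible.

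*Step 3: the loss of a fixed encoder.* Write $\Omega_1=\Omega(1,\sigma)$. Under the uniform law on the whole cube, define
$$\Gamma=\mathbb E\big[\mathbb E[\sigma|\Omega_1]\,\mathbb E[\sigma|\Omega_1]^\top\big].$$
Then $0\preceq\Gamma\preceq I$. Pinsker's inequality and the independence of the coordinates give
$$\operatorname{tr}\Gamma\le2\sum_lI(\sigma_l;\Omega_1)\le2\log M.$$

On the whole cube, the least mean squared error for predicting $\langle\alpha_j,\sigma\rangle$ from $\Omega_1$ is $1-\alpha_j^\top\Gamma\alpha_j$. Optimal predictors are bounded by $\sqrt n$. So under the restricted law, this error is smaller by at most $4n\zeta\le1/16$.

Since $(J,H)$ is a function of $X'$ and $W$ is a function of $X$,
$$\mathcal L(\Omega)\ge I(X;J,H\mid\Omega,W).$$
On $\{W=1\}$ we have $Z_j\le2t$. Bernoulli laws with parameters $p,p'\le2t$ have KL divergence at least $(p-p')^2/(4t)$. It follows that
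$$\mathcal L(\Omega)\ge\frac t{8B^2}\Big(\frac{15}{16}-O\Big),\qquad O:=\frac1k\sum_j\alpha_j^\top\Gamma\alpha_j\in[0,1].\tag{13}$$

*Step 4: the overlap $O$ is small.* Condition on $\alpha$ and on all the $(X_i,J_i,H_i,S_i)$, and average over $A_1$. The points $U_1,\dots,U_N$ fall in distinct intervals except with probability at most $N^2/K$. Given that they do, symmetry makes them uniform subject to this constraint.

For large $K$, we may therefore replace the $U_i$ by independent uniform variables, at a cost of at most $1/8$ in total variation. In this modified experiment they carry no information about $\alpha$.

Compare the law of $(X,J,S)$ with a reference law in which $\sigma$ is uniform on the cube and the terms $\langle\alpha_j,\sigma\rangle$ are deleted from $Z_j$. Under the reference, the conditional variance of $S$ is at least $(1-\rho)/4\ge1/8$. Bounding the conditional KL divergence by $\chi^2$, the divergence per observation is at most
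$$-\log(1-\zeta)+\frac12\cdot\frac{8\rho t^2}{B^2(1-\zeta)}\le2\zeta+8\rho t^2.$$
So the matrix $\Gamma$ of the learned encoder satisfies
$$I(\alpha;\Gamma)\le N(2\zeta+8\rho t^2)\le nk/16.$$

For a fixed $\Gamma$, introduce a standard Gaussian vector $g$ and use $\cosh x\le e^{x^2/2}$. Under the prior on $\alpha_j$,
$$\mathbb Ee^{n\alpha_j^\top\Gamma\alpha_j/4}=\mathbb Ee^{\sqrt{n/2}\,\langle\Gamma^{1/2}g,\alpha_j\rangle}\le\mathbb Ee^{g^\top\Gamma g/4}=\det(I-\Gamma/2)^{-1/2}\le e^{\operatorname{tr}\Gamma/2}\le M.$$
The Donsker–Varadhan inequality then gives
$$\frac{nk}4\,\mathbb EO\le I(\alpha;\Gamma)+k\log M\le\frac{nk}8.$$
Thus $\mathbb EO\le1/2$ in the modified experiment, and $\mathbb EO\le5/8$ in the original one.

By (13), the loss averaged over the family is at least $t/(32B^2)$. Some member of the family has at least this loss. The claim follows because $nk\ge rd/4$ and $B^2\le C\log N$. □

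### C.6 Proof of Proposition 4

*Proof.* The proof of (1) uses population whitening. Thus $\hat P=\frac1N\sum_ia(X_i)b(X_i')^\top$, and we write $\hat P_r$ for its rank-$r$ truncation. Distances in the true and estimated embeddings are $\|P^\top(a(x)-a(x'))\|$ and $\|\hat P_r^\top(a(x)-a(x'))\|$. Since $\|\hat P_r-P\|\le2\|\hat P-P\|$, these differ by at most $4\sqrt L\,\|\hat P-P\|$.

Put $t=\delta/(5\sqrt L)$, so that $t\le2/5$, and suppose $\|\hat P-P\|\le t$. Quantization cells have diameter at most $\delta/8$. Two states in one cell therefore have true distance at most $\delta/8+4\delta/5<\delta$. They lie in the same block, and no information is lost.

Matrix Bernstein, with $v=L/N$ and $K=2L/N$, bounds the probability of the complementary event by $2d\exp(-N\delta^2/(64L^2))$. On that event the loss is at most $I(X;X')\le\log k$. □
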